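# Correcting Arbitrary Global Confounding in Causal Networks via Selection of Background Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a sparse causal network of $q$ observed variables in which a hidden variable may enter every mechanism in an arbitrary way. We show that the damage it can do is governed by the information $h$ it shares with the observations, however many variables it touches. Assume strong faithfulness given the hidden variable. If $h=o(q)$, then outside $o(q)$ nodes an association is stable under random selection of background variables if and only if it is a direct causal link. A targeted selection recovers the Markov equivalence class outside $O(h)$ nodes, which is optimal and independent of $q$. Given the graph, a similar bound holds for interventional distributions. For a confounder with $K$ states, this means $O(\log K)$ wrong nodes from $\mathrm{poly}(K)\log q$ samples. In weakly dependent networks, a polynomial-time method makes $O(K)$ errors from $O(K\log q)$ samples, with no separation between the states. Every efficient statistical query algorithm makes $K^{\Omega(1)}$ errors.

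## 1 Introduction

A statistical dependence may reflect causal influence or a common cause. Conditional independences often tell these apart (Spirtes et al., 2000). They are of no help against a hidden cause that acts on all variables, such as a cell type, a batch or a subpopulation, because such a cause can destroy every conditional independence.

Chen, Minorics and Janzing (2022) proposed a different criterion: trust an association when it persists across random selections of background variables. One of their aims was to justify a heuristic used for gene networks (Lu et al., 2021). Their theorem concerns a single target in a linear model. It requires spherically symmetric background coefficients, a bias that vanishes asymptotically, and background variables that are effects of neither the candidate cause nor the target. The last requirement cannot be met throughout an unknown network, where each variable serves as background for the others.

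We prove that a stability criterion works in networks without linearity, symmetry or knowledge of which variables are effects. The reason is the following principle:

> Each nat of hidden confounding can corrupt only a bounded number of nodes.

We do not reconstruct the confounder, which is often impossible. In exchange we allow a few exceptional nodes, and we show that they cannot be avoided. Our contributions are:

1. Stability under uniform random selection is equivalent to causal adjacency at almost all nodes whenever $h=o(q)$ (Theorem 4.2).
2. Targeted selection recovers structure and effects outside $O(h)$ nodes (Theorems 5.1 and 5.2).
3. Under weak dependence, convex regression recovers almost all of the network in polynomial time, with a sample size linear in the number of hidden states (Theorem 5.4).
4. The error $O(h)$ is optimal, $e^{\Omega(h)}$ samples are necessary, and efficient statistical query algorithms make exponentially more errors than unrestricted ones (Theorem 6.1).

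## 2 Related work

**Pervasive confounding in linear and additive models:** Sparse plus low-rank decompositions recover graphs under linear confounding (Chandrasekaran et al., 2012; Frot et al., 2019; Yu and Honorio, 2026). The first two analyses need incoherence and a sample size at least of order $q$. Agrawal et al. (2023) treat nonlinear additive mechanisms with a pervasive confounder. We need neither additivity, incoherence nor pervasiveness.

**Latent classes:** The closest work lets a confounder with $K$ states change all mechanisms. Gordon et al. (2023) recover the whole mixture when the graph is known and the classes are separated, at a cost exponential in $K$. Mazaheri et al. (2023) identify the equivalence class for generic parameters by rank tests. Saha et al. (2026) estimate effects by tensor decomposition under linear independence conditions. These results are exact under their conditions. Ours allow exceptional nodes, but hold uniformly without separation and extend to continuous confounders.

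**Information-theoretic arguments:** The fact that conditioning on a few random variables removes most pairwise dependence is known as the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). It is the starting point of Theorem 4.2. In addition, we must show that conditioning preserves causal links and creates few new ones. The idea that many variables reveal a shared confounder also underlies Ranganath and Perotte (2018) and Wang and Blei (2019); see D'Amour (2019) for its limits. Steudel and Ay (2015) relate observed dependence to the entropy of common ancestors. Jiang et al. (2023) bound a single effect when the confounder's entropy is close to zero. Here the entropy may be any $o(q)$.

## 3 Notions and Problem Setup

**Notations.** Logarithms are natural. We write $V_A=(V_i)_{i\in A}$ and $V_{<i}=(V_1,\dots,V_{i-1})$. Inside mutual informations, indices stand for variables, so that $I(i;j\mid A,Z)=I(V_i;V_j\mid V_A,Z)$. The number of i.i.d. samples is $\ell$, and $\alpha\in(0,1/2)$ is a failure probability.

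**Problem Setup.** We consider the structural equation model
$$Z\leftarrow N_z,\qquad V_i\leftarrow f_i(V_{\mathrm{pa}(i)},Z,N_i),\quad i=1,\dots,q,\tag{1}$$
with independent noises and arbitrary measurable $f_i$. Only $V$ is observed. All variables take values in standard Borel spaces, and each mechanism has a density with respect to a fixed $\sigma$-finite measure.

The parent sets form a DAG $G$ of maximum degree at most $\Delta$. Nodes are numbered in a topological order, which the structure learning algorithms do not know. We write $h$ for an upper bound on $I(Z;V)$. If $Z$ has $K$ states, we may take $h=\log K$.

Learning a graph requires faithfulness even when $Z$ is observed. We use a quantitative form of adjacency and orientation faithfulness (Ramsey et al., 2006; Kalisch and Bühlmann, 2007).

**Assumption 3.1.** There is $\varepsilon>0$ such that $I(i;j\mid A,Z)\ge\varepsilon$ whenever $i,j\notin A$ and either

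(i) $i$ and $j$ are adjacent, or

(ii) they are nonadjacent and have a common neighbor that is a collider in $A$ or a noncollider outside $A$.

The assumption concerns the law given $Z$. The observed law may be unfaithful.

The *pattern* of a DAG consists of its skeleton and v-structures, and it determines the Markov equivalence class. For an estimated pattern, $\mathrm{err}$ is the smallest number of nodes whose removal makes it agree with the pattern of $G$.

Whenever we discuss effects, alphabets are finite and all conditional probabilities in (1) are at least $\eta>0$. Fix a value $x$ and let $\pi_i=P(V_i=x\mid V_{\mathrm{pa}(i)},Z)$. Truncated factorization gives $P(E\mid do(V_i=x))=\mathbb E[1_E1\{V_i=x\}/\pi_i]$. Hence every function $\hat\pi_i(V)\ge\eta$ satisfies
$$\sup_E\left|\mathbb E\frac{1_E\,1\{V_i=x\}}{\hat\pi_i}-P(E\mid do(V_i=x))\right|\le\frac{\mathbb E|\hat\pi_i-\pi_i|}{\eta^2}.\tag{2}$$
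The event $E$ may involve all of $V$. It may also involve a further target $Y$ that depends on $(V,Z)$ in any way. Thus approximating $\pi_i$ identifies all effects of $V_i$ at once.

## 4 Identifying causal links in the presence of a global confounder

We first explain why the two obvious choices of background variables fail. All proofs are in the appendices.

**The problem of too few background variables:** If $V_i=Z+N_i$, all pairs are dependent although $G$ is empty. Confounding can also conceal an edge. If $Z$ and $V_1$ are independent uniform signs and $V_2=ZV_1$, then $V_1$ and $V_2$ are independent.

**The problem of too many background variables:** Conditioning on all other variables may reveal $Z$, but it opens every collider. This can create order $q$ spurious associations even without confounding.

**The equivalence between causation and stable association:** A small random fraction of the variables avoids both problems.

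**Definition 4.1 (Stability statistic).** Fix $\theta\in(0,1/2]$. Draw $t$ uniformly from $[\theta/2,\theta]$, and put each node in $S$ independently with probability $t$. Define
$$\mathcal S(i,j)=\min_{|C|\le\Delta,\ i,j\notin C}\ \mathbb E_S\,I\big(i;j\mid C\cup (S\setminus\{i,j\})\big).$$

The set $C$ blocks paths through observed neighbors. The random set $S$ stands in for $Z$.

**Theorem 4.2.** *Let $b=\max_i I(V_i;V_{\mathrm{pa}(i)}\mid Z)$. There are numbers $e_i\ge0$ with*
$$\sum_{i=1}^q e_i\le 2h(2/\theta)^{\Delta+2}+2b\theta q$$
*such that the following hold for every $i$.*

*(i) For all $j<i$, we have $\mathcal S(i,j)\ge\min_{A\not\ni i,j} I(i;j\mid A,Z)-e_i$. If moreover $j\notin\mathrm{pa}(i)$, then $\mathcal S(i,j)\le e_i$.*

*(ii) The function $\hat\pi_i=\max\{\eta,P(V_i=x\mid V_{\mathrm{pa}(i)\cup (S\setminus\{i\})})\}$ satisfies $\mathbb E|\hat\pi_i-\pi_i|\le\sqrt{e_i}$, where the expectation includes $S$.*

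The theorem does not use Assumption 3.1 and needs only a bound on in-degrees. For alphabets of size $a$, we have $b\le\log a$.

Suppose $b$ and $\Delta$ are bounded and $h=o(q)$. Choosing $\theta=((h+1)/q)^{1/(\Delta+3)}$ gives $\sum_ie_i=o(q)$. Under Assumption 3.1 with fixed $\varepsilon$, all but $o(q)$ nodes $i$ therefore satisfy
$$\mathcal S(i,j)\ge\varepsilon/2\iff j\to i\qquad\text{for every }j<i.$$

## 5 Statistical testing for causal networks

Uniform selection conditions on many variables, and its error bound grows with $q$. We now choose the background variables in a targeted way.

**Testing a candidate graph:** Let $H$ be a DAG with topological order $\prec$. We check several of its independence claims in sequence and keep the variables from earlier checks as background.

Formally, a *chain* is a sequence $(i_1,j_1),\dots,(i_n,j_n)$ with $i_1\prec\dots\prec i_n$, $j_s\prec i_s$ and $j_s\notin A_s$, where
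$$S_0=\emptyset,\qquad A_s=S_{s-1}\cup\mathrm{pa}_H(i_s),\qquad S_s=A_s\cup\{i_s,j_s\}.$$
Its *value* is $\sum_sI(i_s;j_s\mid A_s)$. The confounder can distort a check only by revealing new information about itself, and its total information is limited.

> **Algorithm 1: Sparsest stable graph**
>
> **input:** an integer $m\ge1$ and estimates of conditional mutual informations.
>
> 1. Call $(H,\prec)$ *stable* if every chain of length at most $m$ has estimated value below $m\varepsilon/2$.
> 2. Among stable DAGs of maximum degree at most $\Delta$, choose one with the fewest edges.
>
> **output:** its pattern.

**Theorem 5.1.** *Suppose Assumption 3.1 holds. Put $k=(\Delta+2)m$, and suppose $I(Z;V_S)\le m\varepsilon/4$ whenever $|S|\le k$. If all conditional mutual informations involving at most $k$ observed variables are estimated within $\varepsilon/8$, then Algorithm 1 has*
$$\mathrm{err}\le(\Delta+1)(\Delta+2)(m-1).$$
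*In particular:*

*(i) The choice $m=\lfloor4h/\varepsilon\rfloor+1$ is always valid and gives $\mathrm{err}\le4(\Delta+1)(\Delta+2)h/\varepsilon$.*

*(ii) For alphabets of size at most $a$, plug-in estimates have the required accuracy with probability $1-\alpha$ once $\ell\ge e^{Cm}\log(q/\alpha)$, where $C=C(a,\Delta,\varepsilon)$.*

*(iii) Let $(V,Z)$ be centered Gaussian with $Z\in\mathbb R^r$, $\mathrm{Var}(V_i)\le1$ and $\mathrm{Cov}(V\mid Z)\succeq\sigma^2\mathbf I$. Then $m=\lceil4(\Delta+2)r/(\sigma\varepsilon)^2\rceil$ is valid, and $\ell\ge Cr\log(q/\alpha)$ suffices, where $C=C(\sigma,\Delta,\varepsilon)$.*

Thus $r$ linear factors corrupt $O(r)$ nodes, with no incoherence or eigenvalue gap. When the graph is given, effects can be identified without faithfulness.

**Theorem 5.2.** *Fix $\delta>0$. For each $i$, let $A_i$ minimize the conditional entropy of $V_i$ given $V_{\mathrm{pa}(i)\cup A}$ over sets $A\subset\{1,\dots,i-1\}$ with $|A|\le(\Delta+1)h/\delta$. Put $\hat\pi_i=P(V_i=x\mid V_{\mathrm{pa}(i)\cup A_i})$. For all but $h/\delta$ nodes, the error in (2) is at most $\sqrt\delta/\eta^2$.*

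**A polynomial-time procedure:** Algorithm 1 is an exhaustive search. For an efficient method, we take alphabets of size at most $a$ and assume that the network has no global fluctuations once $Z$ is fixed. Let $\mathrm{osc}_i(g)$ be the largest change in $g$ caused by changing coordinate $i$.

**Assumption 5.3.** For all $z$ and $g$, $\ \mathrm{Var}(g(V)\mid Z=z)\le\Gamma\sum_i\mathrm{osc}_i(g)^2$.

This holds for every DAG of bounded degree and depth, by the Efron–Stein inequality applied to the noises. Contraction conditions of Dobrushin type give it at unbounded depth (Chazottes et al., 2007).

Put $D=\Delta+2$. A *feature* is an indicator $\varphi=1\{V_T=u\}$ with $1\le|T|\le D$. We call $T$ its support and write $\mu_\varphi=\mathbb E[\varphi\mid Z]$. We predict each feature using the convex class
$$\mathcal G=\Big\{\sum_\psi c_\psi\psi:\ \sum_i\Big(\sum_{\psi:\,i\in\mathrm{supp}\,\psi}|c_\psi|\Big)^2\le D\delta,\quad\|c\|_1\le4\sqrt{r/\delta}\Big\}.$$
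The first constraint makes a prediction vary little across random selections of the variables it uses. Such a predictor can follow $Z$ but cannot exploit local dependence.

Let $[g]$ denote clipping to $[0,1]$. We use the matching loss $L(y,g)=(g-y)^2-(g-[g])^2$ (Auer et al., 1995).

> **Algorithm 2: Stable regression**
>
> **input:** samples split into two halves, an integer $r$, and constants $\delta,d_0$ from Appendix C.
>
> 1. For each feature $\varphi$, find $\hat g_\varphi\in\mathcal G$ that minimizes the first-half average of $L(\varphi,g)$ to within $\delta$.
> 2. For each $T$, project the vector $([\hat g_{1\{V_T=u\}}(V)])_u$ onto the probability simplex to obtain a table $\hat p_T(V)$.
> 3. For $T=\{i,j\}\cup C$, let $\hat I(i;j\mid C)$ be the second-half average of the conditional mutual information of this table.
> 4. Link $i$ and $j$ if $\hat I(i;j\mid\emptyset)\ge\varepsilon/2$. While some node has more than $d_0$ links, discard it together with $d_0+1$ of the nodes linked to it.
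> 5. For each remaining pair, search for a set $C$ of at most $\Delta$ other nodes, all linked to $i$ or all linked to $j$, with $\hat I(i;j\mid C)<\varepsilon/2$. Declare the pair adjacent if there is none.
> 6. For each nonadjacent pair, mark as colliders the common neighbors outside the set found.
>
> **output:** the pattern and the tables $\hat p_T$.

Steps 5 and 6 are those of the PC algorithm (Spirtes et al., 2000).

**Theorem 5.4.** *Suppose Assumptions 3.1 and 5.3 hold. There are $\xi>0$ and $C$, depending only on $a,\Delta,\varepsilon,\Gamma$ (and on $\eta$ for part (ii)), with the following property. Suppose some subspace of $L^2(Z)$ of dimension at most $r$ lies within distance $\xi$ of every $\mu_\varphi$, and let $\ell\ge Cr\log(q/\alpha)$. Then Algorithm 2 runs in time polynomial in $q$ and $\ell$, and with probability $1-\alpha$:*

*(i) $\mathrm{err}\le Cr$.*

*(ii) For all but $Cr$ nodes $i$, the table $\hat p_{\{i\}\cup\mathrm{pa}(i)}$ yields a function $\hat\pi_i$ for which the error in (2) is at most $\varepsilon$.*

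For $K$ latent classes we may take $r=K$, whatever their weights and however similar they are.

The theorem also covers nonlinear factor models. Let $Z\in\mathbb R^p$, let $G$ have bounded depth, and let each mechanism be a uniformly Lipschitz function of a projection $w_i^\top Z\in[-1,1]$. Then each $\mu_\varphi$ is a Lipschitz function of boundedly many projections. It is therefore within $\xi$ of a polynomial in $Z$ of bounded degree, so $r$ is polynomial in $p$.

## 6 Lower bounds

A *statistical query* of tolerance $\tau$ asks for the expectation of a function $f(V)\in[-1,1]$ and receives any answer within $\tau$ of it (Kearns, 1998). Moment methods and gradient methods can be expressed in this form.

**Theorem 6.1.** *Fix $\varepsilon\in(0,\log2)$. Consider binary models with $\Delta=1$ that satisfy Assumption 3.1, and Assumption 5.3 with $\Gamma=1$. In each case below, every algorithm incurs the stated error with probability at least $1/4$ on some such model.*

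*(i) If $I(Z;V)\le h$ and the law of $V$ is known exactly, then $\mathrm{err}\ge\frac12\lfloor\min(h/\varepsilon,q/2)\rfloor$.*

*(ii) If $Z$ has at most $K$ states and $\ell\le\sqrt K$, then $\mathrm{err}\ge\frac12\lfloor q/2\rfloor$.*

*(iii) Let $d\ge2$, let $M\ge d$ be a power of two, and put $K=M^d$ and $q=8M^2K$. If $Z$ has at most $K$ states and the algorithm makes at most $\tau^2K^{d/2}/2$ statistical queries, then $\mathrm{err}\ge\frac12K^{1/d}$.*

By (i) and Theorem 5.1, the optimal error for fixed $\Delta$ and $h\ge\varepsilon$ has order $\min(q,h/\varepsilon)$. So for fixed $\varepsilon$, recovery of almost all nodes is possible exactly when $h=o(q)$. By (ii), the exponential dependence on $h$ in Theorem 5.1(ii) is necessary.

In (iii), we have $q\le8K^2$ and $d$ is arbitrary. Any polynomial bound on the number of queries and on $1/\tau$ therefore forces $K^{\Omega(1)}$ errors. Algorithm 1 makes only $O(\log K)$ errors from polynomially many samples.

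## 7 Conclusions and discussions

Stability across background variables identifies almost all of a sparse causal network under arbitrary confounding of sublinear information. The unavoidable number of wrong nodes is proportional to that information.

The guarantees do not certify a pair chosen in advance, because a confounder private to that pair can be undetectable. Strong faithfulness is a substantive restriction (Uhler et al., 2013), and the effect estimates require the correct parent set. We report no experiments, and the constants in Theorem 5.4 are large. We do not know whether polynomial time is possible without Assumption 5.3, or where the optimal sample size lies between $\sqrt K$ and $K\log q$.

## A Proof of Theorem 4.2

Expanding $I(V_i;V_j,Z\mid V_A)$ in two ways gives
$$I(i;j\mid A)+I(i;Z\mid A\cup\{j\})=I(i;j\mid A,Z)+I(i;Z\mid A).\tag{3}$$
The first lemma bounds the total harm done by conditioning on effects.

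**Lemma A.1.** *For $i\notin S$, let $\gamma_i(S)=I(V_i;V_{<i},V_S\mid V_{\mathrm{pa}(i)},Z)$. Then $\sum_{i\notin S}\gamma_i(S)\le b|S|$.*

*Proof.* We have the two factorizations
$$\prod_ip(v_i\mid v_{\mathrm{pa}(i)},z)=p(v\mid z)=p(v_S\mid z)\prod_{i\notin S}p(v_i\mid v_{<i},v_S,z).$$
Rearranging them yields
$$\sum_{i\notin S}\log\frac{p(v_i\mid v_{<i},v_S,z)}{p(v_i\mid v_{\mathrm{pa}(i)},z)}+\log\frac{p(v_S\mid z)}{\prod_{s\in S}p(v_s\mid z)}=\sum_{s\in S}\log\frac{p(v_s\mid v_{\mathrm{pa}(s)},z)}{p(v_s\mid z)}.$$
Each term is a log-likelihood ratio and has an integrable negative part, so we may take expectations termwise. The first sum gives $\sum_{i\notin S}\gamma_i(S)$. The second term has nonnegative mean, and the right side has mean at most $b|S|$. ∎

The second lemma bounds the confounding that remains. From here on, $S$ is drawn as in Definition 4.1 and $S^i=S\setminus\{i\}$.

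**Lemma A.2.** *There are $\beta_i\ge0$ with $\sum_i\beta_i\le h(2/\theta)^{\Delta+2}$ such that $\mathbb E\,I(i;Z\mid B\cup S^i)\le\beta_i$ for every $B\not\ni i$ with $|B|\le\Delta+1$.*

*Proof.* Write $\mathbb E_t$ for expectation given $t$. Differentiating the product measure, as in the Margulis–Russo formula, gives
$$\frac{d}{dt}\mathbb E_tI(Z;V_S)=\sum_i\mathbb E_tI(i;Z\mid S^i).$$
Since $0\le I(Z;V_S)\le h$, integration over $[\theta/2,\theta]$ shows that $\sum_i\mathbb E\,I(i;Z\mid S^i)\le2h/\theta$.

Given $t$, the event $B\subset S$ has probability at least $(\theta/2)^{\Delta+1}$. Conditionally on this event, $S^i$ has the unconditional law of $B\cup S^i$. So we may take $\beta_i=(2/\theta)^{\Delta+1}\mathbb E\,I(i;Z\mid S^i)$. ∎

Set $\bar\gamma_i=\mathbb E\gamma_i(S^i)$ and $e_i=2\beta_i+\bar\gamma_i$. Given $t$, the event $i\notin S$ is independent of $S^i$ and has probability at least $1/2$. Lemma A.1 therefore gives $\sum_i\bar\gamma_i\le2b\theta q$. This proves the bound on $\sum_ie_i$.

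*Part (i).* Fix $C$ and let $A=C\cup(S\setminus\{i,j\})$. By (3) and Lemma A.2 with $B=C\cup\{j\}$,
$$\mathbb E\,I(i;j\mid A)\ge\mathbb E\,I(i;j\mid A,Z)-\beta_i.$$
This gives the lower bound.

If $j\notin\mathrm{pa}(i)$, take $C=\mathrm{pa}(i)$. Since $j<i$, the chain rule gives $I(i;j\mid A,Z)\le\gamma_i(S^i)$. Since $P(j\notin S\mid t)\ge1/2$, Lemma A.2 gives $\mathbb E\,I(i;Z\mid A)\le2\beta_i$. Now (3) yields $\mathcal S(i,j)\le e_i$.

*Part (ii).* Compare both $P(V_i=x\mid V_{\mathrm{pa}(i)\cup S^i})$ and $\pi_i$ with $P(V_i=x\mid V_{\mathrm{pa}(i)\cup S^i},Z)$. By the inequalities of Pinsker and Jensen, the mean absolute differences are at most $\sqrt{\beta_i/2}$ and $\sqrt{\bar\gamma_i/2}$. Their sum is at most $\sqrt{e_i}$. Taking the maximum with $\eta$ cannot increase the error, because $\pi_i\ge\eta$. ∎

## B Proofs of Theorems 5.1 and 5.2

**Lemma B.1.** *Every chain of every ordered DAG satisfies*
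$$\sum_sI(i_s;j_s\mid A_s,Z)-I(Z;V_{S_n})\le\sum_sI(i_s;j_s\mid A_s)\le\sum_sI(i_s;j_s\mid A_s,Z)+I(Z;V_{S_n}).$$

*Proof.* By the chain rule, both $I(i_s;Z\mid A_s)$ and $I(i_s;Z\mid A_s\cup\{j_s\})$ lie between zero and $I(Z;V_{S_s}\mid V_{S_{s-1}})$. These upper bounds sum to $I(Z;V_{S_n})$. Apply (3) to each term. ∎

### B.1 Proof of Theorem 5.1

*The true graph is stable.* In a chain for $G$ with its true order, $A_s$ contains $\mathrm{pa}(i_s)$, and every node of $A_s\cup\{j_s\}$ precedes $i_s$. Hence $I(i_s;j_s\mid A_s,Z)=0$. A chain of length at most $m$ involves at most $k$ variables. By Lemma B.1, its estimated value is at most $m\varepsilon/4+m\varepsilon/8<m\varepsilon/2$.

*A stable graph makes few false claims.* Let $(H,\prec)$ be the graph chosen by the algorithm. Scan its nodes in order, starting with $S=\emptyset$. At node $i$, put $A=S\cup\mathrm{pa}_H(i)$. If some $j\prec i$ outside $A$ has $I(i;j\mid A,Z)\ge\varepsilon$, append one such pair $(i,j)$ to a chain and replace $S$ by $A\cup\{i,j\}$.

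If this chain reached length $m$, Lemma B.1 would give it an estimated value of at least $m\varepsilon-m\varepsilon/4-m\varepsilon/8>m\varepsilon/2$. This contradicts stability. So the final set, which we call $B$, has $|B|\le(\Delta+2)(m-1)$.

Now let $i,j\notin B$ be nonadjacent in $H$, with $j\prec i$. Nothing was appended at node $i$, so
$$I(i;j\mid S\cup\mathrm{pa}_H(i),Z)<\varepsilon\quad\text{for some }S\subset B.\tag{4}$$

*Skeletons.* By (4) and Assumption 3.1(i), every adjacency of $G$ that is missing from $H$ touches $B$. There are at most $\Delta|B|$ of them. As in sparsest permutation methods (Raskutti and Uhler, 2018), we now count edges. Since $H$ has no more edges than $G$, it has at most $\Delta|B|$ extra adjacencies. Add one endpoint of each to $B$ to obtain a set $B'$. Then $|B'|\le(\Delta+1)|B|$, and the skeletons agree outside $B'$.

*V-structures.* Take an unshielded triple $i-w-j$ outside $B'$, with $j\prec i$. The conditioning set in (4) contains $w$ exactly when $w\in\mathrm{pa}_H(i)$. By Assumption 3.1(ii), $w$ is therefore a collider in $G$ exactly when $w\notin\mathrm{pa}_H(i)$. The same criterion holds in $H$, because $i\to w$ implies $j\prec i\prec w$ and hence $j\to w$. Thus $\mathrm{err}\le|B'|$. This proves the main claim and part (i).

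*Part (ii).* Let $p$ and $\hat p$ be the true and empirical laws of at most $k$ variables. Hoeffding's inequality and a union bound over events give
$$P(\|\hat p-p\|_1>\zeta)\le2^{a^k}e^{-\ell\zeta^2/2}.$$
If $\|\hat p-p\|_1\le\zeta\le1/2$, the two entropies differ by at most $\zeta\log(a^k/\zeta)$ (Cover and Thomas, 2006, Theorem 17.3.3). This is at most $\varepsilon/32$ for $\zeta=c(a,\varepsilon)/k$. Each conditional mutual information is a signed sum of four entropies. A union bound over at most $(q+1)^k$ sets shows that
$$\ell\ge Ck^2\big(a^k+k\log q+\log(1/\alpha)\big)$$
suffices.

*Part (iii).* Standardize $Z$ and write $\mathbb E[V\mid Z]=\Lambda Z$. The rows of $\Lambda$ have norm at most one. For $|S|\le k$,
$$I(Z;V_S)\le\tfrac12\log\det(\mathbf I_r+\sigma^{-2}\Lambda_S^\top\Lambda_S)\le\frac r2\log\Big(1+\frac{k}{\sigma^2r}\Big)\le\frac{\sqrt{rk}}{2\sigma}\le\frac{m\varepsilon}4.$$

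We next use the standard singular value bound for Gaussian matrices and a union bound over $S$. If $\ell\ge C\zeta^{-2}(k\log q+\log(1/\alpha))$, then with probability $1-\alpha$,
$$(1-\zeta)\Sigma_{SS}\preceq\hat\Sigma_{SS}\preceq(1+\zeta)\Sigma_{SS}\qquad\text{for all }|S|\le k.$$
Conditional variances are minima of these quadratic forms, so they obey the same relative bounds. A Gaussian conditional mutual information is half the logarithm of a ratio of two conditional variances. A sufficiently small $\zeta=\zeta(\varepsilon)$ completes the proof. ∎

### B.2 Proof of Theorem 5.2

For $A\subset\{1,\dots,i-1\}$, the Markov property gives
$$H(V_i\mid V_{\mathrm{pa}(i)\cup A})-H(V_i\mid V_{\mathrm{pa}(i)},Z)=I(i;Z\mid\mathrm{pa}(i)\cup A),$$
where $H(\cdot\mid\cdot)$ denotes conditional entropy. So $A_i$ minimizes the right side.

Scan $i=1,\dots,q$, starting with $S=\emptyset$. Whenever $I(i;Z\mid\mathrm{pa}(i)\cup S)>\delta$, add $i$ and its parents to $S$. Each addition increases $I(Z;V_S)$ by more than $\delta$, so there are at most $h/\delta$ additions.

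At every other node, the current $S$ is an admissible choice of $A$. Hence $I(i;Z\mid\mathrm{pa}(i)\cup A_i)\le\delta$, and Pinsker's inequality gives $\mathbb E|\hat\pi_i-\pi_i|\le\sqrt{\delta/2}$. Finally, $\hat\pi_i$ is a conditional expectation of $\pi_i$. So $\hat\pi_i\ge\eta$ and (2) applies. ∎

## C Proof of Theorem 5.4

Let $\delta\in(0,1]$ be a small constant, fixed in C.3 and C.5. Put $\xi=\sqrt\delta/2$ and $v=\Gamma D\delta$.

### C.1 Most conditional means have stable predictors

**Lemma C.1.** *There is a deterministic set $B$ with $|B|\le16Dr/\delta^2$ such that, for every feature $\varphi$ supported outside $B$, some $g^*\in\mathcal G$ satisfies $\mathbb E(g^*-\mu_\varphi)^2\le\delta+v$.*

*Proof.* We use a determinant potential familiar from online row sampling (Cohen et al., 2016). Work in the finite-dimensional space spanned by the given subspace and all $\mu_\psi$.

We build a family $\mathcal A$ of features with disjoint supports, starting from the empty family. Let
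$$Q=\mathbf I+\sum_{\psi\in\mathcal A}\mu_\psi\otimes\mu_\psi.$$
While some $\varphi$ with support disjoint from all those in $\mathcal A$ has $\langle\mu_\varphi,Q^{-1}\mu_\varphi\rangle>\delta$, add it to $\mathcal A$.

After $n$ additions, the determinant lemma gives $\log\det Q\ge n\log(1+\delta)\ge n\delta/2$. For an upper bound, split $Q$ into blocks along the given subspace and its orthogonal complement. Fischer's inequality bounds $\det Q$ by the product of the determinants of the two diagonal blocks. Each $\mu_\psi$ has norm at most one, and its component in the complement has norm at most $\xi$. Therefore
$$\log\det Q\le r\log(1+n/r)+n\xi^2\le\sqrt{rn}+n\delta/4.$$
It follows that $n\le16r/\delta^2$. Let $B$ be the union of the supports at termination.

For $\varphi$ supported outside $B$, the ridge regression identity gives
$$\min_c\Big\{\Big\|\mu_\varphi-\sum_{\psi\in\mathcal A}c_\psi\mu_\psi\Big\|^2+\|c\|_2^2\Big\}=\langle\mu_\varphi,Q^{-1}\mu_\varphi\rangle\le\delta.$$
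Let $g^*=\sum_\psi c_\psi\psi$ for the minimizing $c$. Disjointness of the supports gives the first constraint of $\mathcal G$. The bound $\|c\|_1\le\sqrt{n\delta}$ gives the second.

By Assumption 5.3, every $g\in\mathcal G$ satisfies
$$\mathrm{Var}(g\mid Z)\le v.\tag{5}$$
Adding this variance to the squared bias, which is at most $\delta$, proves the lemma. ∎

### C.2 Regression finds these predictors

For $y\in[0,1]$, the derivative of $L(y,g)$ in $g$ is $2([g]-y)$. So $L$ is convex and 2-Lipschitz in $g$. Checking the cases $g<0$, $g\in[0,1]$ and $g>1$ gives
$$([g]-y)^2\le L(y,g)\le(g-y)^2.$$

Moreover,
$$\mathbb EL(\varphi,g)=\mathbb EL(\mu_\varphi,g)+\mathbb E(\varphi^2-\mu_\varphi^2)-2\,\mathbb E\,\mathrm{Cov}(\varphi,g\mid Z).$$
The middle term does not depend on $g$. By (5) and $\mathrm{Var}(\varphi\mid Z)\le1/4$, the last term has absolute value at most $\sqrt v$ for $g\in\mathcal G$.

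There are at most $(aq+1)^D$ features, and $\mathcal G$ lies in an $\ell_1$ ball of radius $R=4\sqrt{r/\delta}$. Apply symmetrization, the contraction inequality and the bounded differences inequality. With probability $1-\alpha/2$, empirical and expected losses differ by at most
$$C(1+R)\sqrt{\log(q/\alpha)/\ell}$$
for all $\varphi$ and all $g\in\mathcal G$. At the stated sample size this is at most $\delta$.

On this event, every $\varphi$ supported outside $B$ satisfies
$$\mathbb E([\hat g_\varphi]-\mu_\varphi)^2\le\mathbb EL(\mu_\varphi,g^*)+2\sqrt v+3\delta\le4\delta+v+2\sqrt v=:\omega.\tag{6}$$
Here the expectation is over a fresh observation. Note that $\omega\to0$ as $\delta\to0$.

### C.3 Conditional mutual informations

Let $p_T(Z)$ be the law of $V_T$ given $Z$. Projection onto the simplex is nonexpansive. Hence (6) gives
$$\mathbb E\|\hat p_T(V)-p_T(Z)\|_2^2\le a^D\omega\qquad\text{whenever }T\cap B=\emptyset.\tag{7}$$

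The conditional mutual information $J(p)$ of a table $p$ is continuous on the compact simplex. So there is $C'=C'(a,D,\varepsilon)$ with
$$|J(p)-J(p')|\le\varepsilon/16+C'\|p-p'\|_2^2.$$
Choose $\delta$ so that $C'a^D\omega\le\varepsilon/16$. By Hoeffding's inequality, all second-half averages are within $\varepsilon/8$ of their means with probability $1-\alpha/2$. Therefore
$$|\hat I(i;j\mid C)-I(i;j\mid C,Z)|\le\varepsilon/4\quad\text{whenever }(\{i,j\}\cup C)\cap B=\emptyset.\tag{8}$$

### C.4 Errors do not spread

We first show that each $i$ has at most $d_0=d_0(a,\varepsilon,\Gamma)$ partners $j$ with $I(i;j\mid Z)\ge\varepsilon/4$.

Fix $z$ and values $x,y$. For $j\ne i$, let $c_j=\mathrm{Cov}(1\{V_i=x\},1\{V_j=y\}\mid Z=z)$. Apply Assumption 5.3 to $g=\sum_jc_j1\{V_j=y\}$. Then
$$\sum_jc_j^2=\mathrm{Cov}(1\{V_i=x\},g\mid Z=z)\le\tfrac12\Big(\Gamma\sum_jc_j^2\Big)^{1/2},$$
so $\sum_jc_j^2\le\Gamma/4$. Summing over $x$ and $y$ gives
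$$\sum_j\mathbb E\|p_{ij}-p_i\otimes p_j\|_2^2\le a^2\Gamma/4.$$
The continuity bound in C.3 gives $I(i;j\mid Z)\le\varepsilon/16+C'\,\mathbb E\|p_{ij}-p_i\otimes p_j\|_2^2$. The claim follows.

By (8), each group discarded in Step 4 therefore meets $B$. These groups are disjoint, so at most $(d_0+2)|B|$ nodes are discarded.

Let $B_1$ consist of $B$ and the discarded nodes. Let $B_2$ consist of $B_1$, its neighbors in $G$, and all nodes still linked to $B$ after Step 4. Then $|B_2|\le Cr$.

Take $i\notin B_2$. No node linked to $i$ lies in $B$. By (8) and Assumption 3.1(i), all parents of $i$ are linked to it. So for $i,j\notin B_2$, every test in Step 5 satisfies (8). There are two cases.

- If $i$ and $j$ are adjacent, every estimate is at least $3\varepsilon/4$, and no set is found.
- If they are nonadjacent, the parents of the later node give an estimate of at most $\varepsilon/4$, so a set is found.

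Any set $C$ that is found has $I(i;j\mid C,Z)<\varepsilon$. By Assumption 3.1(ii), it contains exactly those common neighbors that are noncolliders. Thus the pattern is correct outside $B_2$, which proves (i).

The algorithm solves polynomially many convex programs of polynomial size to accuracy $\delta$ and performs polynomially many tests. This gives the running time.

### C.5 Effects

For all but $(\Delta+1)|B|$ nodes $i$, the set $T=\{i\}\cup\mathrm{pa}(i)$ avoids $B$. Let $\hat\pi_i$ be the conditional probability of $x$ given the observed parent values in the table $\hat p_T(V)$, clipped to $[\eta,1]$. If its denominator is zero, set $\hat\pi_i=\eta$.

Given $Z$, each parent configuration has probability at least $\eta^\Delta$. Hence
$$|\hat\pi_i-\pi_i|\le2\eta^{-\Delta}\|\hat p_T(V)-p_T(Z)\|_1.$$
By (7), the mean of the right side is at most $2\eta^{-\Delta}a^D\sqrt\omega$. This is at most $\varepsilon\eta^2$ for sufficiently small $\delta$. Now (2) proves (ii). ∎

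## D Proof of Theorem 6.1

In the *null model*, all variables are independent uniform signs and the graph is empty. In an *alternative*, $M$ disjoint pairs $(U_e,U_e')$ are active. This means that $U_e$ is uniform and
$$\mathbb E[U_e'\mid U_e,Z]=\rho\,s_e(Z)U_e,\qquad s_e(Z)\in\{\pm1\}.$$
All other variables remain independent and uniform.

Choose $\rho\in(0,1)$ so that $I(U_e;U_e'\mid Z)=\varepsilon$. The pairs are independent given $Z$. So Assumption 3.1 holds, and the Efron–Stein inequality gives Assumption 5.3 with $\Gamma=1$.

The two patterns agree only after $M$ nodes are removed. Every output therefore has error at least $M/2$ for one of them. It suffices to couple the null with a random alternative so that the algorithm sees the same input with probability at least $1/2$.

*Part (i).* Let $M=\lfloor\min(h/\varepsilon,q/2)\rfloor$, and let $Z=(s_e)_e$ consist of independent uniform signs. Then $V$ is uniform, as under the null. Moreover, $I(Z;V)=M\varepsilon\le h$.

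*Part (ii).* Let $M=\lfloor q/2\rfloor$, and let $Z$ be uniform on $K$ states. Choose the alternative by drawing all $s_e(z)$ independently and uniformly. The $\ell$ hidden states are distinct with probability at least $1-\ell^2/(2K)\ge1/2$. On this event, the data averaged over the alternative have the null law.

*Part (iii).* We follow the correlation method of Feldman et al. (2017). Let $Z$ be a uniform polynomial of degree less than $d$ over $\mathbb F_M$, so that $Z$ has $K$ states. For $e\in\mathbb F_M$, put $s_e(Z)=(-1)^{\mathrm{Tr}\,Z(e)}$. Any $d$ of these signs are independent and uniform.

Arrange the $q/2$ pairs in $M$ rows of length $N=4MK$. A *placement* $\kappa$ activates one pair in each row $e$, with sign $s_e$. Its likelihood ratio against the null is
$$1+R_\kappa=\mathbb E_Z\prod_e\big(1+\rho\,s_e(Z)\,U_{e,\kappa(e)}U'_{e,\kappa(e)}\big).$$
Let $O$ be the set of rows on which two placements $\kappa,\kappa'$ agree. In $L^2$ of the null law,
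$$\langle R_\kappa,R_{\kappa'}\rangle=\sum_{\emptyset\ne J\subset O}\rho^{2|J|}\Big(\mathbb E\prod_{e\in J}s_e(Z)\Big)^2.$$
This is zero if $|O|\le d$, and it is always at most $2^{|O|}$.

For independent uniform placements, $P(|O|=n)\le(M/N)^n=(4K)^{-n}$. Consequently,
$$\mathbb E\langle R_\kappa,R_{\kappa'}\rangle^2\le\sum_{n>d}K^{-n}\le K^{-d}.$$
For any query $f$, the Cauchy–Schwarz inequality now gives
$$\mathbb E_\kappa\langle f,R_\kappa\rangle^2=\langle f\otimes f,\ \mathbb E_\kappa R_\kappa\otimes R_\kappa\rangle\le K^{-d/2}.$$
So the null expectation of $f$ is a valid answer for all but a fraction $K^{-d/2}/\tau^2$ of the placements.

Fix the algorithm's random seed and answer every query with its null expectation. By a union bound, all these answers are valid for at least half of the placements. This is the required coupling. ∎
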